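\documentclass[12pt]{article}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\cF}{{\cal F}}
\newcommand{\OPT}{{\rm OPT}}
\newenvironment{proof}{\par\noindent{\bf Proof:}}{\quad$\blacksquare$\par\medskip}

\begin{document}

\title{The communication complexity of allocation among ultra valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ultra valuations share the greedy demand oracle of substitutes valuations, but may exhibit
complementarities and need not be monotone.
Lehmann asked how much communication is needed to allocate $n$ items among agents with such
valuations.
This paper shows that the approximation threshold for polynomial communication is
$n^{1/2}$, as it is for arbitrary valuations.
For every $\epsilon > 0$ there is a $\gamma > 0$ such that approximating the optimal welfare
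within $n^{1/2 - \epsilon}$, among polynomially many agents, requires $2^{n^{\gamma}}$ bits.
This holds for randomized and for nondeterministic protocols, and even if each valuation is a
matroid rank function less a fixed cost.
Hence no solution concept with short, individually verifiable messages both always exists and
guarantees such a ratio.
Deciding whether a competitive equilibrium exists also requires $2^{n^{\Omega(1)}}$ bits.
For $m$ agents and a large enough polynomial number of items, ratio
$\alpha \leq m^{1 - 2 \epsilon}$ requires $2^{\Omega(m^{1 - \epsilon} / \alpha)}$ bits, and the
exponent is nearly optimal.
The valuations in all these lower bounds take negative values.
For monotone ultra valuations we prove a constant gap: any ratio below $226/225$ requires
$2^{\Omega(m)}$ bits, with $O(m^{3})$ items.
\end{abstract}

\section{Introduction} \label{sec:intro}
Economists and computer scientists have both asked how much information must circulate in a
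market for indivisible items to be allocated well.
The answer is known at the two ends of the range of valuations.

At one end stand the substitutes valuations of Kelso and Crawford~\cite{KC}.
For them item prices support an efficient allocation, and such an allocation can be found with
polynomially many queries, see Murota~\cite{Murota}, Nisan and Segal~\cite{NS} and Paes Leme
and Wong~\cite{PW}.
At the other end stand arbitrary valuations.
For $n$ items, polynomial communication attains a ratio of $O(\sqrt{n})$, see Blumrosen and
Nisan~\cite{BN}, and Nisan~\cite{Nisan} showed that a ratio of $n^{1/2 - \epsilon}$ requires
exponential communication.
Nisan and Segal~\cite{NS} explained that bounds of this kind also limit what any system of prices
can do.

The ultra valuations of Lehmann~\cite{Lehmann}, which are the well-layered maps of Dress and
Terhalle~\cite{DT}, seem to lie close to the first end.
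They satisfy an exchange property, their demand is computed greedily, and the submodular ones
are exactly the substitutes valuations.
Feldman and Yashin~\cite{FY} showed that optimal contracts remain tractable when one passes from
substitutes to monotone ultra rewards, and they mention welfare maximization as open.
Lehmann asked for the communication complexity of the allocation problem, for the complexity of
deciding whether a competitive equilibrium exists, and for a solution concept suited to ultra
agents.

We show that, in all three respects, ultra valuations behave like arbitrary ones.
The main result, Theorem~\ref{the:main}, is that a ratio of $n^{1/2 - \epsilon}$ among
polynomially many agents requires $2^{n^{\Omega(\epsilon)}}$ bits.
The exponent $1/2$ is optimal.
The valuations used are matroid rank functions from which a constant is subtracted on every
non-empty bundle.
Without that constant, a fixed cost of participation, the economy would have a competitive
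equilibrium and could be solved exactly with polynomial communication.
Theorem~\ref{the:agents} gives a nearly tight trade-off between ratio and communication in terms
of the number of agents.
Valuations with a fixed cost take negative values, as~\cite{Lehmann} allows.
For monotone ultra valuations we obtain only a constant gap, in Theorem~\ref{the:monotone}.

Computational hardness does not account for these bounds.
Ultra valuations can express single-minded bids, so their allocation problem is
NP-hard~\cite{LOS}, but single-minded bids take few bits to write down.
Nisan's construction does not apply either, since it needs an agent who is satisfied by any one of
exponentially many unrelated bundles.
The preferred bundles of a given size of an ultra valuation are the bases of a matroid, so an
agent who accepts many bundles must also accept many mixtures of them.
The difficulty is to make those mixtures useless while giving each agent only about $\sqrt{n}$
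items.

Our construction borrows from several sources.
The reduction from many-party disjointness is that of~\cite{Nisan}.
Agents that stand for local views of a proof come from Feige, Goldwasser, Lov\'{a}sz, Safra and
Szegedy~\cite{FGLSS}, with amplification by random tuples as in Zuckerman~\cite{Zuckerman}.
Matroids built from expanders and then truncated, in which many prescribed sets have high or low
rank at will, are due to Balcan and Harvey~\cite{BH}.
The new step is to make the public part of the economy force every large set of winners to spell
out a single word, and then to build a matroid of nearly linear size that tests this word against
a private list.
The hidden peaks of Sections~\ref{sec:agents} and~\ref{sec:monotone} are in the spirit of
Dobzinski and Vondr\'{a}k~\cite{DV}, who proved constant gaps for submodular valuations.

\section{Basic notions and notations} \label{sec:basic}
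There is a set $\Omega$ of $n$ items and there are $m$ agents.
A valuation is a real function $v$ on the subsets of $\Omega$.
The valuations of the agents satisfy $v(\emptyset) = 0$.
We write $[k] = \{ 1 , \ldots , k \}$ and $x^{+} = \max(x , 0)$.
Logarithms are binary.

\begin{definition}[\cite{Lehmann}] \label{def:ultra}
A valuation $v$ is {\em ultra} iff, whenever $|A| \leq |B|$ and $x \in A - B$, some
$y \in B - A$ satisfies
\[
{\bf Exchange} \qquad v(A) + v(B) \leq v(A - x + y) + v(B - y + x).
\]
\end{definition}
We use two results of~\cite{Lehmann}.
A valuation is substitutes iff it is ultra and submodular.
For an ultra valuation, starting from $\emptyset$ and repeatedly adding an item of largest marginal
value yields a most valuable bundle of each size.

An {\em allocation} gives disjoint bundles $A_{i}$ to the agents, and its welfare is
$\sum_{i} v_{i}(A_{i})$.
Items may be left over.
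A reader who prefers partitions may add an agent whose valuation is $0$.
The largest welfare is $\OPT$, and an allocation has {\em ratio} $\alpha$ iff its welfare is at
least $\OPT / \alpha$.

In a {\em protocol}, each agent knows only its own valuation and writes on a common blackboard,
whose final content determines an allocation.
The length of the protocol is the largest number of bits written.
A randomized protocol must attain its ratio with probability at least $2/3$.
The nondeterministic version describes solution concepts, see~\cite{NS}.

\begin{definition} \label{def:scheme}
A {\em scheme} consists of a finite set of messages, an allocation for each message, and a rule by
which each agent, knowing only its own valuation, accepts or rejects a message.
It has ratio $\alpha$ for a class of valuations iff, for every profile from the class, some message
is accepted by all agents, and the allocation of every such message has ratio $\alpha$.
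Its length is the logarithm of the number of messages.
\end{definition}
For example, a message may list prices and bundles, and an agent may accept iff it demands its
bundle.
The transcripts of a deterministic protocol also form a scheme.

For matroids see~\cite{Oxley}.
A function $\rho$ on the subsets of a set $E$ is a matroid rank function iff it is integral,
monotone and submodular and $0 \leq \rho(Z) \leq |Z|$.
The dual matroid has rank function
\begin{equation} \label{eq:dual}
\rho^{*}(E - Z) = \bigl( |E| - \rho(E) \bigr) - \bigl( |Z| - \rho(Z) \bigr).
\end{equation}
Thus $E - Z$ spans the dual iff $Z$ is independent.
Recall that monotone supermodular functions are closed under sums, under composition with a convex
non-decreasing function and, if they are non-negative, under products.

\section{Plan of this paper} \label{sec:plan}
Section~\ref{sec:fixed} defines valuations with a fixed cost.
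Section~\ref{sec:upper} records the upper bounds that we shall match, and
Section~\ref{sec:disj} the reduction from disjointness.
Sections~\ref{sec:labels} and~\ref{sec:matroid} build the public and the private parts of the hard
economy, and Section~\ref{sec:main} joins them to prove the main theorem.
Section~\ref{sec:equilibrium} draws the consequences for equilibria.
Section~\ref{sec:agents} studies the dependence on the number of agents and
Section~\ref{sec:monotone} treats monotone valuations.
Section~\ref{sec:conclusion} lists open questions.
Three lemmas are proved in the appendices.

\section{Fixed costs} \label{sec:fixed}
\begin{definition} \label{def:fixed}
The {\em fixed-cost valuation} of a matroid on $\Omega$, with rank function $\rho$ and
$\rho(\Omega) \geq 1$, is given by $v(\emptyset) = 0$ and
\[
v(S) = \rho(S) - \bigl( \rho(\Omega) - 1 \bigr) \qquad \mbox{for } S \neq \emptyset .
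\]
\end{definition}

\begin{lemma} \label{le:ultra}
The sum of an ultra valuation and a function of the size of the bundle is ultra.
In particular, fixed-cost valuations are ultra.
\end{lemma}
\begin{proof}
A function of the size contributes equally to the two sides of {\bf Exchange}.
Matroid rank functions are substitutes, see~\cite{PL}, and therefore ultra.
\end{proof}

A fixed-cost valuation equals $1$ on the spanning sets of its matroid and is at most $0$ on all
other bundles.
Call a set of such agents {\em feasible} iff its members can be given disjoint spanning sets.
Then $\OPT$ is the largest size of a feasible set.

\section{Two upper bounds} \label{sec:upper}
Both bounds below follow from known techniques.
The first uses the greedy rule of Lehmann, O'Callaghan and Shoham~\cite{LOS}.

\begin{theorem} \label{the:upper}
Consider ultra valuations whose values are integers of absolute value at most $W$.
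There are deterministic protocols
\begin{enumerate}
\item of ratio $\sqrt{2n}$ and length ${\rm poly}(m , n , \log W)$, and
\item for each integer $\alpha \in [m]$, of ratio $\alpha$ and length
$(n + 1)^{\lceil m / \alpha \rceil} \, {\rm poly}(m , n , \log W)$.
\end{enumerate}
\end{theorem}
\begin{proof}
For the first claim, choose among the remaining agents and items a pair $(i , S)$, with
$S \neq \emptyset$, that maximizes $v_{i}(S) / \sqrt{|S|}$.
Give $S$ to $i$, remove both, and repeat as long as the maximum is positive.
Charge each bundle $T_{j}$ of positive value in an optimal allocation to the first step that
removes agent $j$ or an item of $T_{j}$.
If this step chooses $(i , S)$, then $v_{j}(T_{j}) \leq v_{i}(S) \sqrt{|T_{j}| / |S|}$.
At most $|S| + 1 \leq 2 |S|$ bundles are charged to the step, and their total size is at most $n$.
By the Cauchy--Schwarz inequality their total value is at most $\sqrt{2n} \, v_{i}(S)$.

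For the second claim, divide the agents into $\alpha$ groups of at most
$\lceil m / \alpha \rceil$.
The optimum of some group, on all the items, is at least $\OPT / \alpha$.
To solve a group, try each vector of sizes $(k_{i})$ of sum at most $n$.
Let $C = 2 (m + 1) W + 1$.
The valuations $v_{i}(S) - C (|S| - k_{i})^{2}$ are ultra and submodular, hence substitutes.
Their optimal allocations are the best allocations with sizes $(k_{i})$, and an optimal allocation
among substitutes valuations is found with polynomially many value queries~\cite{Murota, PW}.
\end{proof}

In particular, a bounded number of ultra agents can be served optimally with polynomial
communication.
A hard economy must have many agents.

\section{Disjointness} \label{sec:disj}
In each of our lower bounds the agents are divided into $K \geq 2$ parties.
Party $s$ holds a {\em list} $\cF_{s}$, a subset of a fixed set of $N$ {\em words}, and the
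valuations of its agents depend on $\cF_{s}$ only.
The following argument is from~\cite{Nisan}.

\begin{lemma} \label{le:disj}
Suppose that all values are integers of absolute value at most $W$, where $W \geq 2$.
Suppose that $\OPT \geq H$ whenever some word is in all the lists, and that $\OPT < H / \alpha$
whenever the lists are pairwise disjoint.
Then any scheme and any randomized protocol of ratio $\alpha$ has length at least
$\Omega(N / K) - O(m \log W)$.
\end{lemma}
\begin{proof}
With $O(m \log W)$ more bits the agents announce the values of their bundles, which distinguishes
the two cases.
A randomized protocol needs $\Omega(N / K)$ bits to distinguish pairwise disjoint lists from lists
with a common word~\cite{Gronemeier, Jayram}.

Given a scheme, append those values to each message and let each agent check its own.
Consider the $K^{N}$ profiles in which the lists partition the words.
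Let $\mu$ be a message accepted in one of them, so that the welfare it states is below
$H / \alpha$.
For each word there is a party that rejects $\mu$ whenever its list contains that word, since
otherwise $\mu$ would be accepted in a profile with a common word.
So $\mu$ is accepted in at most $(K - 1)^{N}$ of the partitions, and there are at least
$(K / (K - 1))^{N} \geq 2^{N / K}$ messages.
\end{proof}

\section{Views and labels} \label{sec:labels}
The public part of the economy has $K$ {\em slots}.
Slot $s$ reads a set $R_{s}$ of Boolean variables and has a set of {\em views}.
A view consists of an assignment to $R_{s}$ and a {\em label}, and different slots use different
labels.
Two views are {\em consistent} iff their assignments agree on the variables they share.
Each word $\sigma$ has a label $\lambda_{s}(\sigma)$ in each slot, and we put
$\Lambda(\sigma) = \{ \lambda_{s}(\sigma) : s \in [K] \}$.

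\begin{lemma} \label{le:labels}
There is an absolute constant $c$ such that the following holds for every integer $D \geq c$ and
every $K$ large enough in terms of $D$.
Let $q = \lceil K^{1/D} \rceil$ and let the words be the elements of $\{ 0 , 1 \}^{q}$.
There are $K$ slots with $|R_{s}| \leq c D \log K$, with at most $K^{cD}$ views and $K^{cD}$ labels
in all, and an integer $\ell$ with $q \leq \ell \leq K^{c/D}$, that satisfy the following.
\begin{description}
\item[Completeness] For each word $\sigma$ there are pairwise consistent views, one in each slot,
whose labels are those of $\Lambda(\sigma)$.
\item[Soundness] For any pairwise consistent views of distinct slots there is a word $\sigma$ such
that fewer than $\ell$ of them have a label outside $\Lambda(\sigma)$.
\item[Peeling] Any non-empty set $J$ of at most $7K$ words contains a word $\sigma$ such that fewer
than $\ell$ labels of $\sigma$ are labels of other words of $J$.
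\end{description}
\end{lemma}

The proof appears in Appendix~\ref{app:labels}.
The labels are computed from the word by a lossless expander, which gives {\bf Peeling}.
The variables hold probabilistically checkable proofs of this computation, which gives
{\bf Soundness}.

\section{A matroid that recognizes a list} \label{sec:matroid}
Fix the system of Lemma~\ref{le:labels}.
Let $\Lambda$ be the set of all its labels, let $d = \lceil \log |\Lambda| \rceil + 4$, and let $U$
be a set of $2^{15} K d$ points.
To each label $\lambda$ we attach a set $L_{\lambda} \subseteq U$, its {\em patch}.
For a set $T$ of labels, $L(T)$ is the union of their patches.

\begin{lemma} \label{le:patches}
The patches can be chosen, each of size at most $8d$, so that every set $T$ of at most $7K$ labels
satisfies
\begin{enumerate}
\item $|L(T)| \geq 7 d |T|$, and
\item $|L(T) - L(\Lambda(\sigma))| \geq 7 d |T|$ for every word $\sigma$ such that
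$T \cap \Lambda(\sigma) = \emptyset$, provided $|T| \geq q$.
\end{enumerate}
\end{lemma}
Random patches will do, see Appendix~\ref{app:patches}.

The next lemma is the heart of the construction.
The $K$ patches of a listed word are together independent, while for an unlisted word about
$6 \ell$ patches, even incomplete ones, are already dependent.
The ground set has only $O(D K \log K)$ points.

\begin{lemma} \label{le:matroid}
For every list $\cF \subseteq \{ 0 , 1 \}^{q}$ there is a matroid ${\cal M}_{\cF}$ on $U$ such that
\begin{enumerate}
\item if $\sigma \in \cF$, then $L(\Lambda(\sigma))$ is independent, and
\item if $\sigma \notin \cF$ and $|L_{\lambda} - Z| \leq d$ for more than $6 \ell$ labels
$\lambda \in \Lambda(\sigma)$, then $Z$ is dependent.
\end{enumerate}
\end{lemma}
\begin{proof}
For $Z \subseteq U$ define
\[
e_{\lambda}(Z) = \bigl( 2d - |L_{\lambda} - Z| \bigr)^{+} , \qquad
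\Delta(Z) = \sum_{\sigma \notin \cF}
\Bigl( \sum_{\lambda \in \Lambda(\sigma)} e_{\lambda}(Z) - 6 d \ell \Bigr)^{+} .
\]
These functions are integral, monotone and supermodular.
Therefore $f(Z) = |Z| - \Delta(Z)$ is submodular.
Let $r = 8 K d$.
We first show that every $Z$ with $|Z| \leq 4r$ satisfies
\begin{equation} \label{eq:large}
f(Z) \geq 3 |Z| / 5
\end{equation}
and
\begin{equation} \label{eq:listed}
f(Z) \geq |Z \cap L(\Lambda(\tau))| \qquad \mbox{for every } \tau \in \cF .
\end{equation}

Fix such a $Z$.
Call a label {\em active} iff $e_{\lambda}(Z) > 0$, and let $a$ be the number of active labels.
The patch of an active label has fewer than $2d$ points outside $Z$.
By Lemma~\ref{le:patches}, any $j \leq 7K$ active labels cover at least $5dj$ points of $Z$.
Since $|Z| \leq 32 K d$, it follows that $a < 7K$ and $|Z| \geq 5da$.

Let $J$ be the set of words whose term in $\Delta(Z)$ is positive.
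Since $e_{\lambda} \leq 2d$, each word of $J$ has more than $3 \ell$ active labels.
By repeated use of {\bf Peeling}, any set of at most $7K$ words of $J$ can be ordered so that each
word shares fewer than $\ell$ labels with the words after it.
Call the remaining labels of a word its {\em own} labels.
No label is owned by two words, and each word owns an active label.
If $J$ had $7K$ words we would get $a \geq 7K$.
So $|J| < 7K$, and we may order all of $J$ in this way.

If $\sigma \in J$ owns $a_{\sigma}$ active labels, its term is at most
\[
2d (a_{\sigma} + \ell) - 6 d \ell = 2d (a_{\sigma} - 2 \ell).
\]
Hence $\Delta(Z) \leq 2da \leq 2 |Z| / 5$, which proves~(\ref{eq:large}).

Now let $\tau \in \cF$.
If $J$ is empty, (\ref{eq:listed}) is clear.
Otherwise, let $T$ be the set of active labels outside $\Lambda(\tau)$, and let $a'_{\sigma}$ be
the number of labels of $T$ owned by $\sigma$.
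A word $\sigma \in J$ differs from $\tau$, so by {\bf Peeling} for $\{ \sigma , \tau \}$ the two
share fewer than $\ell$ labels.
The term of $\sigma$ is therefore at most $2d (a'_{\sigma} - \ell)$.
This gives $\Delta(Z) \leq 2d |T|$ and, because the term is positive, $|T| > \ell \geq q$.
The second part of Lemma~\ref{le:patches} now yields
\[
|Z - L(\Lambda(\tau))| \geq 7d |T| - 2d |T| \geq \Delta(Z),
\]
which is~(\ref{eq:listed}).

We have no control over $f$ on larger sets, so we truncate.
Define
\[
\rho(Z) = \min \Bigl( \{ r \} \cup \{ f(Z') : Z \subseteq Z' \subseteq U , \ |Z'| \leq 2r \} \Bigr).
\]
This function is integral and monotone, and it is non-negative by~(\ref{eq:large}).
Moreover
\begin{equation} \label{eq:below}
\rho(Z) \leq f(Z) \qquad \mbox{whenever } |Z| \leq 4r .
\end{equation}
For $|Z| \leq 2r$ this holds by definition, and for $2r < |Z| \leq 4r$
inequality~(\ref{eq:large}) gives $f(Z) \geq r$.
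As $f(Z) \leq |Z|$ and $\rho \leq r$, we get $\rho(Z) \leq |Z|$ for all $Z$.

To see that $\rho$ is submodular, take $X , Y \subseteq U$.
If $\rho(X) = r$, then $\rho(X \cup Y) \leq \rho(X)$ and $\rho(X \cap Y) \leq \rho(Y)$.
The case $\rho(Y) = r$ is symmetric.
Otherwise $\rho(X) = f(X')$ and $\rho(Y) = f(Y')$ for supersets $X'$ and $Y'$ of size at most $2r$.
By~(\ref{eq:below}) and monotonicity,
\[
\rho(X) + \rho(Y) \geq f(X' \cup Y') + f(X' \cap Y') \geq \rho(X \cup Y) + \rho(X \cap Y).
\]
So $\rho$ is the rank function of a matroid ${\cal M}_{\cF}$.

If $\sigma \in \cF$, the set $L(\Lambda(\sigma))$ has at most $r$ points, and~(\ref{eq:listed})
shows that its rank is its size.
Under the hypothesis of the second claim, more than $6 \ell$ labels of $\sigma$ have
$e_{\lambda}(Z) \geq d$, so $\Delta(Z) > 0$.
Then $\rho(Z) \leq f(Z) < |Z|$ if $|Z| \leq 2r$, and $\rho(Z) \leq r < |Z|$ otherwise.
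\end{proof}

\section{The square-root threshold} \label{sec:main}
\begin{theorem} \label{the:main}
For every $\epsilon \in (0 , 1/2)$ there is a $\gamma = \Omega(\epsilon)$ such that, for all large
enough $n$, the following holds for some $m \leq n^{O(1 / \epsilon)}$.
Any scheme and any randomized protocol of ratio $n^{1/2 - \epsilon}$, for $n$ items and $m$ agents
with fixed-cost valuations, has length at least $2^{n^{\gamma}}$.
The same therefore holds for ultra valuations.
\end{theorem}
\begin{proof}
Apply Lemmas~\ref{le:labels} and~\ref{le:patches} with $D = \lceil c / \epsilon \rceil$ and
$K = \lfloor \sqrt{n} / \log n \rfloor$.
There is one agent for each view.
The agents of slot $s$ form party $s$, which holds a list $\cF_{s} \subseteq \{ 0 , 1 \}^{q}$.

The items are of three kinds.
\begin{itemize}
\item Each slot has a {\em token}, which all its agents need.
\item For each ordered pair $(s , s')$ of distinct slots and each variable
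$u \in R_{s} \cap R_{s'}$ there is a {\em check item}.
It is needed by the agents of $s$ that set $u = 1$ and by the agents of $s'$ that set $u = 0$.
\item Each slot $s$ has its own copy $U_{s}$ of $U$.
\end{itemize}
This makes $O(D K^{2} \log K) \leq n$ items.
We add useless items to reach $n$.
Two agents need a common token or check item iff they belong to the same slot or their views are
inconsistent.

An agent of slot $s$ with label $\lambda$ has the fixed-cost valuation of the direct sum of
\begin{itemize}
\item the free matroid on the token and the check items that it needs,
\item for each $s' \neq s$, the uniform matroid of rank $7d$ on the copy of $L_{\lambda}$ in
$U_{s'}$, and
\item the dual of ${\cal M}_{\cF_{s}}$, on $U_{s}$.
\end{itemize}
All other items are loops.
A bundle $S$ is thus spanning iff it contains the needed items, it contains at least $7d$ points of
the agent's patch in every other slot's copy, and $U_{s} - S$ is independent in
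${\cal M}_{\cF_{s}}$.

Suppose that a word $\sigma$ is in all the lists.
Take the $K$ agents provided by {\bf Completeness} and give them the tokens and check items they
need.
By the first part of Lemma~\ref{le:patches} and Hall's theorem, the patches
$L_{\lambda_{s}(\sigma)}$ contain pairwise disjoint sets $P_{s}$ of size $7d$.
Give the agent of slot $s$ the copy of $P_{s}$ in each $U_{s'}$ with $s' \neq s$, and everything in
$U_{s}$ that the others do not take.
What the others take from $U_{s}$ lies in $L(\Lambda(\sigma))$, so it is independent by
Lemma~\ref{le:matroid}.
All $K$ bundles are spanning, and $\OPT \geq K$.

Suppose now that the lists are pairwise disjoint and that some feasible set has at least
$7 \ell + 2$ agents.
Its members belong to distinct slots and their views are pairwise consistent.
Let $\sigma$ be the word provided by {\bf Soundness}.
It is in at most one list, so the set has a member whose slot $s$ satisfies
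$\sigma \notin \cF_{s}$.
Let $S$ be the spanning set of this member and let $Z = U_{s} - S$.
More than $6 \ell$ of the other members have labels in $\Lambda(\sigma)$, and these labels are
distinct.
Each of these members holds at least $7d$ of the at most $8d$ points of its patch in $U_{s}$, so
its label satisfies $|L_{\lambda} - Z| \leq d$.
By Lemma~\ref{le:matroid}, $Z$ is dependent, and $S$ is not spanning after all.
This contradiction shows that $\OPT \leq 7 \ell + 1 \leq 8 \ell$.

For large $n$ we have $K / (8 \ell) \geq K^{1 - \epsilon} / 8 > n^{1/2 - \epsilon}$.
Lemma~\ref{le:disj}, with $N = 2^{q}$, $H = K$ and $W = n$, bounds the length from below by
$\Omega(2^{q} / K) - O(m \log n)$.
Since $m \leq K^{cD}$ and $q \geq K^{1/D}$, we may take $\gamma = 1 / (3D)$.
\end{proof}

By Theorem~\ref{the:upper}, the exponent $1/2$ cannot be raised.

\section{Equilibria among ultra agents} \label{sec:equilibrium}
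Theorem~\ref{the:main} limits the search for a solution concept.
Suppose that a concept always provides a solution, that a solution is described by polynomially
many bits, and that each agent verifies it against its own valuation only.
Then the concept cannot guarantee a ratio of $n^{1/2 - \epsilon}$ among ultra agents.
It makes no difference whether its prices are personalized, nonlinear or combined with entry fees.

One may still hope to recognize the economies in which item prices suffice.
A {\em competitive equilibrium} is an allocation together with non-negative item prices $p$, such
that unallocated items have price $0$ and each agent's bundle maximizes $v_{i}(S) - p(S)$.

\begin{corollary} \label{the:equilibrium}
Any randomized protocol that decides whether an economy of $n$ items and polynomially many agents
with fixed-cost valuations has a competitive equilibrium has length $2^{n^{\Omega(1)}}$.
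\end{corollary}
\begin{proof}
Take the economy of Theorem~\ref{the:main} with $\epsilon = 1/4$.
Suppose that the lists have a common word.
Price the tokens at $1$ and all other items at $0$.
No bundle gives any agent a positive utility, since every spanning set contains a token.
The allocation of welfare $K$ described above sells all tokens and gives every agent utility $0$,
so it is an equilibrium.

Suppose that the lists are pairwise disjoint.
Take any word, and take its $K$ agents and their bundles as above, except that the bundle $S_{s}$
now contains all of $U_{s}$.
These bundles are spanning and no item is in more than two of them.
In an equilibrium every agent has a non-negative utility, and the chosen agent of slot $s$ has a
utility of at least $(1 - p(S_{s})) / 2$.
The welfare is the sum of the utilities plus $p(\Omega)$, and so it is at least $K / 2 > 8 \ell$.
This is impossible.
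A protocol for our problem therefore distinguishes the two cases, and has length
$\Omega(2^{q} / K)$.
\end{proof}

\section{The number of agents} \label{sec:agents}
Theorem~\ref{the:main} uses many more agents than items.
When items are plentiful, the second protocol of Theorem~\ref{the:upper} is close to optimal.
To show this we use Helgason's~\cite{Helgason} representation of polymatroids by matroids.

\begin{lemma} \label{le:blocks}
Let $F$ be an integral supermodular function on the subsets of $[k]$, with $F(\emptyset) = 0$ and
all marginal values in $[0 , b]$.
Let $X_{1} , \ldots , X_{k}$ be disjoint blocks of $b$ points and let
$X_{A} = \bigcup_{i \in A} X_{i}$.
There is a matroid on $X_{[k]}$ in which each $X_{A}$ has rank $b |A| - F(A)$.
\end{lemma}
\begin{proof}
The function $\phi(A) = b |A| - F(A)$ is submodular, with marginal values in $[0 , b]$.
Put $\rho(Z) = \min_{A} ( \phi(A) + |Z - X_{A}| )$.
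This is integral and monotone and lies between $0$ and $|Z|$.
It is submodular because
\[
|Z - X_{A}| + |Z' - X_{A'}| \geq |(Z \cup Z') - X_{A \cup A'}| + |(Z \cap Z') - X_{A \cap A'}| .
\]
Finally $\phi(A) + b |B - A| \geq \phi(A \cup B) \geq \phi(B)$, so $\rho(X_{B}) = \phi(B)$.
\end{proof}

The next lemma is proved in Appendix~\ref{app:super}.
\begin{lemma} \label{le:super}
Let $t \geq 8$ and $h \geq 1$ be integers, and let a set $A_{\sigma} \subseteq [m]$ be given for
each word $\sigma$.
Suppose that, for every $A \subseteq [m]$ with $|A| \geq t$, fewer than $h$ words satisfy
$|A \cap A_{\sigma}| \geq |A| / 4$.
Then for each list $\cF$ there is an integral, monotone, supermodular function $F_{\cF}$ with
values in $[0 , m^{10h + 1}]$ such that $F_{\cF}(A) = 0$ iff $|A| \leq t$ or
$A \subseteq A_{\sigma}$ for some $\sigma \in \cF$.
\end{lemma}

\begin{theorem} \label{the:agents}
For every $\epsilon \in (0 , 1/2)$ there is a $C$ such that the following holds for all large
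enough $m$, all $n \geq m^{C}$ and all $\alpha$ with $1 \leq \alpha \leq m^{1 - 2 \epsilon}$.
Any scheme and any randomized protocol of ratio $\alpha$, for $n$ items and $m$ agents with
fixed-cost valuations, has length $2^{\Omega(m^{1 - \epsilon} / \alpha)}$.
\end{theorem}
\begin{proof}
Let $\delta = m^{- \epsilon}$, $h = \lceil 8 / \epsilon \rceil$ and
$t = \lfloor \delta m / (16 \alpha) \rfloor$, so that $t = \Omega(m^{\epsilon})$.
For each of $2^{t}$ words $\sigma$, form $A_{\sigma}$ by taking each element of $[m]$ independently
with probability $\delta$.
Some $A_{\sigma}$ has fewer than $\delta m / 2$ elements with probability at most
$2^{t} e^{- \delta m / 8} = o(1)$.
The hypothesis of Lemma~\ref{le:super} fails with probability at most
\[
\sum_{a \geq t} m^{a} \, 2^{th} \, ( 2^{a} \delta^{a/4} )^{h} \leq
\sum_{a \geq t} ( 4^{h} / m )^{a} = o(1).
\]
Fix sets for which neither event occurs.

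Each agent $i$ is a party and holds a list $\cF_{i}$.
Let $b = m^{10h + 1}$.
For each $i$ there is a set $E_{i}$ of items, made of $m$ blocks of size $b$ and carrying the
matroid that Lemma~\ref{le:blocks} provides for $F_{\cF_{i}}$.
So $C = 10h + 3$ suffices.
The matroid of agent $i$ is the direct sum of the dual of this matroid and of the free matroids on
the $i$-th blocks of the sets $E_{j}$, $j \neq i$.
All other items are loops.
By~(\ref{eq:dual}), a set $Y$ of agents is feasible iff $F_{\cF_{i}}(Y - i) = 0$ for every
$i \in Y$.

If $\sigma$ is in all the lists, $A_{\sigma}$ is feasible and $\OPT \geq \delta m / 2$.
Suppose that the lists are pairwise disjoint and that $Y$ is feasible with $|Y| \geq t + 2$.
Each $i \in Y$ then has a word $\sigma_{i} \in \cF_{i}$ such that $Y - i \subseteq A_{\sigma_{i}}$.
These words are distinct and there are more than $h$ of them, contrary to the hypothesis of
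Lemma~\ref{le:super} for $A = Y$.
So $\OPT \leq t + 1 < \delta m / (2 \alpha)$.
Lemma~\ref{le:disj} gives the bound $\Omega(2^{t} / m) - O(C m \log m)$.
\end{proof}

\section{Monotone valuations} \label{sec:monotone}
A monotone valuation cannot pay a fixed cost in money, but it can pay one in items.
For $X \subseteq \Omega$ and a natural number $h$, consider
\[
u_{X , h}(S) = \min \bigl( |S \cap X| , \, (|S| - h)^{+} \bigr).
\]
This valuation is monotone.
It equals $|S \cap X| + \min(|S - X| , h) - \min(|S| , h)$, a matroid rank function plus a function
of the size, and so it is ultra by Lemma~\ref{le:ultra}.

\begin{theorem} \label{the:monotone}
For all large enough $m$ there is an $n = O(m^{3})$ such that any scheme and any randomized
protocol of ratio less than $226/225$, for $n$ items and $m$ agents with monotone ultra valuations,
has length $2^{\Omega(m)}$.
\end{theorem}
\begin{proof}
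Let $k = 4r$.
By adding agents of valuation $0$ we may assume that $m = 2k + 2$.
Choose $2^{\Omega(k)}$ sets $A_{\sigma} \subseteq [2k]$ of size $k$ whose pairwise symmetric
differences have more than $2r$ elements.
Random sets have this property.
For a list $\cF$ put
\[
\beta_{\cF}(A) = \sum_{\sigma \in \cF} \bigl( (r - |A \triangle A_{\sigma}|)^{+} \bigr)^{2} ,
\qquad F_{\cF}(A) = |A|^{2} - \beta_{\cF}(A).
\]
On any four sets $A$, $A + x$, $A + y$, $A + x + y$, at most one word contributes to
$\beta_{\cF}$, and the second difference of its term is at most $2$.
The second difference of $|A|^{2}$ is $2$, so $F_{\cF}$ is supermodular.
Its marginal values lie between those at the two ends, which are $1$ and $4k - 1$.

Two agents, the {\em hosts}, hold lists $\cF_{1}$ and $\cF_{2}$.
For host $i$ there is a set $E_{i}$ of $2k$ blocks of $4k$ items, carrying the rank function
$\rho_{i}$ that Lemma~\ref{le:blocks} provides for $F_{\cF_{i}}$.
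The valuation of the host is $\rho_{i}^{*}(S \cap E_{i})$.
By~(\ref{eq:dual}), it values $E_{i} - Z$ at $4k^{2} + \rho_{i}(Z) - |Z|$.
Let $h = 16k^{2}$ and add $kh$ further items, so that $n = (k + 1) h$.
Each other agent $j \in [2k]$ has the publicly known valuation $u_{X_{j} , h}$, where $X_{j}$ is the
union of the $j$-th blocks of $E_{1}$ and $E_{2}$.

In any allocation, at most $k$ of these $2k$ agents have more than $h$ items.
Let $A \subseteq [2k]$ be a set of size $k$ that contains them.
Let $Z_{i}$ be the set of items of $E_{i}$ that the agents of $A$ hold in their own blocks.
The agents other than the hosts obtain at most $|Z_{1}| + |Z_{2}|$.
The welfare is therefore at most
\[
8k^{2} + \rho_{1}(Z_{1}) + \rho_{2}(Z_{2}) \leq 14k^{2} + \beta_{\cF_{1}}(A) + \beta_{\cF_{2}}(A).
\]
The right-hand side is attained by giving each $j \in A$ the set $X_{j}$ and $h$ of the further
items, and each host the rest of $E_{i}$.
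If the lists have a common word, $\OPT = 226 r^{2}$.
If they are disjoint, $\OPT \leq 225 r^{2}$.
Lemma~\ref{le:disj}, with two parties, completes the proof.
\end{proof}

\section{Conclusion and open questions} \label{sec:conclusion}
Once the size of each bundle is fixed, ultra agents are as easy to serve as substitutes agents.
The whole difficulty lies in choosing the sizes, and in Theorems~\ref{the:main}
and~\ref{the:agents} each agent has only two sizes worth considering.
This choice alone brings back, up to an arbitrarily small power, the thresholds $\sqrt{n}$ and $m$
known for arbitrary valuations.

Several questions are not settled here.
\begin{itemize}
\item The two thresholds were obtained in different ranges of $m$ and $n$.
Is the threshold $\min(m , \sqrt{n})^{1 - o(1)}$ whenever $m$ and $n$ are polynomially related?
\item What is the best ratio that polynomial communication attains for monotone ultra valuations?
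\item Can the bound $2^{n^{\Omega(\epsilon)}}$ of Theorem~\ref{the:main} be proved with a number of
agents bounded by a polynomial that does not depend on $\epsilon$?
\end{itemize}

\appendix
\section{Construction of the views} \label{app:labels}
We prove Lemma~\ref{le:labels}, using three known results.
\begin{description}
\item[Codes] By the Gilbert--Varshamov bound there is a linear map
$E : \{ 0 , 1 \}^{q} \rightarrow \{ 0 , 1 \}^{q'}$, with $q' = O(q)$, under which the images of
distinct words differ in at least $q' / 4$ places.
\item[Expanders] (Guruswami, Umans and Vadhan~\cite{GUV}, with their $\alpha$ equal to $1$.)
For $2 \leq k \leq 2^{q}$ and $0 < \eta < 1$ there is a map
$\Gamma : \{ 0 , 1 \}^{q} \times [Q] \rightarrow [M]$, with $Q = O((q \log k / \eta)^{2})$ and
$M \leq Q^{2} k^{2}$, such that $|\Gamma(J \times [Q])| \geq (1 - \eta / 2) Q |J|$ whenever
$|J| \leq k$.
It is computable in time polynomial in $q$ and $\log Q$.
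\item[Proofs of proximity] (\cite{BGHSV, DR}, see also~\cite{Dinur}.)
For every Boolean circuit $\Phi$ there is a system of constraints on the inputs of $\Phi$ and on
auxiliary Boolean variables, whose number is polynomial in the size of $\Phi$, with the following
properties.
Each constraint involves $O(1)$ variables.
An accepted input has an extension that satisfies all constraints.
If an input differs from every accepted input in at least $1/16$ of its places, each of its
extensions violates at least half of the constraints.
\end{description}
Take $k = 7K$ and $\eta = K^{-1/D}$.
Then $Q = K^{O(1/D)}$ and $M = K^{O(1)}$.
For large $K$ we have $M \leq 2^{q}$, and we regard $[M]$ as a set of words.

For $j \in [Q]$ let $\Phi_{j}(x , y)$ be a circuit that accepts iff $x = E(\sigma)$ and
$y = E(\Gamma(\sigma , j))$ for some word $\sigma$.
Since $E$ is linear, $\Phi_{j}$ can be given size $q^{O(1)}$.
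Let ${\cal C}_{j}$ be its system of constraints.
Our variables are the bits of $x$, which are common to all $j$, and the auxiliary variables of all
the systems ${\cal C}_{j}$.
The bits of $y$ are not among them.
The number of variables is $V \leq Q q^{O(1)}$.
Put $\ell = V + Q + q = K^{O(1/D)}$.

An assignment $w$ to the variables determines a word $\sigma(w)$, namely a word whose encoding is
nearest to $x$, with ties broken by a fixed rule.
Let $z \in [M]$ differ from $\Gamma(\sigma(w) , j)$, and compare $(x , E(z))$ with an accepted input
$(E(\sigma) , E(\Gamma(\sigma , j)))$.
If $\sigma = \sigma(w)$, the second halves differ in at least $q' / 4$ places.
Otherwise the first halves differ in at least $q' / 8$ places.
Therefore
\begin{equation} \label{eq:half}
\mbox{$w$, together with $y = E(z)$, violates at least half of ${\cal C}_{j}$.}
\end{equation}

The slots are drawn independently.
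Let $t = \lceil \log (K D M) \rceil$.
Slot $s$ draws $D$ independent uniform indices $j_{1} , \ldots , j_{D} \in [Q]$ and, for each
$i \in [D]$, a group of $t$ independent uniform constraints of ${\cal C}_{j_{i}}$.
The set $R_{s}$ consists of the variables that occur in these constraints.
The labels of the slot are the tuples $(s , z_{1} , \ldots , z_{D})$ with $z_{i} \in [M]$.
Such a label and an assignment to $R_{s}$ form a view iff, for each $i$, the assignment together
with $y = E(z_{i})$ satisfies the $i$-th group.
Finally,
\[
\lambda_{s}(\sigma) = (s , \Gamma(\sigma , j_{1}) , \ldots , \Gamma(\sigma , j_{D})).
\]
We have $|R_{s}| = O(D \log K)$, and the numbers of views and of labels are at most
$K M^{D} 2^{O(Dt)} = K^{O(D)}$.
All the implied constants are absolute.

For {\bf Completeness}, set $x = E(\sigma)$ and, for each $j$, choose auxiliary variables that
satisfy ${\cal C}_{j}$ with $y = E(\Gamma(\sigma , j))$.
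The restrictions of this assignment to the sets $R_{s}$ give the required views.

Say that $w$ {\em fools} slot $s$ iff some view of $s$ agrees with $w$ and has a label other than
$\lambda_{s}(\sigma(w))$.
For a fixed $w$, this requires that for some $i$ and some $z \neq \Gamma(\sigma(w) , j_{i})$ the
whole $i$-th group be satisfied.
By~(\ref{eq:half}) the probability is at most $D M 2^{-t} \leq 1 / K$.
Say that a set $I \subseteq [Q]$ {\em traps} slot $s$ iff it contains all $D$ indices of $s$.
For a fixed $I$ with $|I| \leq \eta Q$, the probability is at most $\eta^{D} = 1 / K$.

Of $K$ independent events of probability at most $1 / K$, at least $\ell$ occur with probability at
most $\binom{K}{\ell} K^{- \ell} \leq 1 / \ell !$.
Since $2^{V} + 2^{Q} < \ell !$, we can fix the slots so that every $w$ fools fewer than $\ell$ of
them and every $I$ with $|I| \leq \eta Q$ traps fewer than $\ell$ of them.

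Pairwise consistent views all agree with some assignment $w$, so {\bf Soundness} holds with the
word $\sigma(w)$.

For {\bf Peeling}, let $1 \leq |J| \leq 7K$.
By expansion, at most $\eta Q |J|$ pairs of $J \times [Q]$ have the same image under $\Gamma$ as
some other pair.
Hence there is a $\sigma \in J$ for which the set
\[
I = \{ j : \Gamma(\sigma , j) = \Gamma(\sigma' , j) \mbox{ for some } \sigma' \in J - \sigma \}
\]
has at most $\eta Q$ elements.
If $\lambda_{s}(\sigma)$ is a label of another word of $J$, then $I$ traps $s$.
This happens for fewer than $\ell$ slots.

\section{Construction of the patches} \label{app:patches}
We prove Lemma~\ref{le:patches}.
Let each patch be the set of outcomes of $8d$ independent uniform draws from $U$.
Fix a set $T$ of $j$ labels, $1 \leq j \leq 7K$.
For the second claim, fix also $\sigma$ and reveal the patches of $\Lambda(\sigma)$ first.
Then reveal the $8dj$ draws of $T$ one at a time.

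At most $64 K d$ points are ever revealed.
So, whatever happened earlier, a draw repeats a revealed point with probability at most $2^{-9}$.
The claim for $T$ fails only if at least $dj$ draws are repetitions, and this has probability at
most $2^{8dj} \, 2^{-9dj} = 2^{-dj}$.
There are at most $|\Lambda|^{j} \leq 2^{(d - 4) j}$ choices of $T$ and, in the second claim,
$2^{q} \leq 2^{j}$ choices of $\sigma$.
The total probability of failure is at most $\sum_{j \geq 1} 2 \cdot 8^{-j} < 1$.

\section{A supermodular function with prescribed zeros} \label{app:super}
We prove Lemma~\ref{le:super}.
Let $\chi(z) = 4z(1 - z)$ for $0 \leq z \leq 1/2$ and $\chi(z) = 1$ for $1/2 \leq z \leq 1$.
Put $F(A) = 0$ if $|A| \leq t$, and otherwise
\[
F(A) = (|A| - t) \, |A|^{10h} \prod_{\sigma \in \cF} \chi \left( \frac{|A - A_{\sigma}|}{|A|} \right).
\]
Fewer than $h$ factors of the product differ from $1$, and each is an integer divided by $|A|^{2}$.
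So $F$ is integral.
Its range and its zeros are as stated.
A non-negative supermodular function that vanishes at $\emptyset$ is monotone, so it remains to
show that
\[
F(A + a + b) + F(A) \geq F(A + a) + F(A + b)
\]
for distinct $a , b \notin A$.
If $|A| < t$, the right-hand side is $0$.

Let $|A| \geq t$ and let $J$ be the set of words $\sigma \in \cF$ with
$|A \cap A_{\sigma}| \geq |A| / 4$.
Then $|J| < h$.
Since $|A| \geq 8$, every other word of $\cF$ has factor $1$ on all four sets.
Write $\chi(z) = z g(z)$, with $g(0) = 4$.
On each set $B$ of the four,
\[
F(B) = (|B| - t) \, G(B) \prod_{\sigma \in J} |B - A_{\sigma}| , \qquad
G(B) = |B|^{10h - |J|} \prod_{\sigma \in J} g \left( \frac{|B - A_{\sigma}|}{|B|} \right).
\]
The factors other than $G$ are non-negative, monotone and modular on these sets.
It is enough to show that $G$ is monotone and supermodular on them.

Extend $G$ to $(x , y) \in [0 , 1]^{2}$ by counting $a$ with weight $x$ and $b$ with weight $y$, and
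let $u = |A| + x + y$.
Each ratio $|B - A_{\sigma}| / |B|$ has first derivatives of absolute value at most $1 / u$ and a
mixed derivative of absolute value at most $2 / u^{2}$.
The function $g$ equals $4(1 - z)$ up to $1/2$ and $1 / z$ from there on.
So the derivative of $\ln g$ has absolute value at most $2$ and is Lipschitz with constant $4$.
It follows that
\[
(\ln G)_{x} , \ (\ln G)_{y} \geq 7h / u , \qquad (\ln G)_{xy} \geq - 18h / u^{2} ,
\]
the last inequality holding almost everywhere.
Thus $G$ is increasing and
\[
G_{xy} = G \cdot \bigl( (\ln G)_{xy} + (\ln G)_{x} (\ln G)_{y} \bigr) \geq 0
\]
almost everywhere.
As $G_{x}$ is Lipschitz, integrating over the unit square completes the proof.

\end{document}
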